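# Locally Private Bayesian Optimization with Secret Queries: An Additive Price of Privacy and Near-Minimax Rates for Matérn Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing regret bounds for Bayesian optimization under local differential privacy (LDP) multiply the non-private rate by a power of $1/\varepsilon$, and a known lower bound makes such a factor unavoidable when the server sees the query. We show that the factor can be removed under two conditions: every possible user loss lies in the unit ball of a known reproducing kernel Hilbert space, and each user keeps her randomized query secret. Each user evaluates her loss once and releases one data-dependent bit. For every continuous kernel on a compact domain and $\varepsilon\le1$, the regret is bounded by the usual non-private term plus an additive privacy term governed by the $\varepsilon$-covering number. For kernels on $[0,1]^d$ with smoothness above $d/2$, the bound is $\tilde O(\sqrt{T\gamma_T}+\sqrt T/\varepsilon)$. For all Matérn-$\nu$ kernels we determine the minimax regret up to logarithmic factors, under pure LDP and under approximate LDP with $\delta\le1/(8T)$. The non-private exponent survives at $\varepsilon=T^{-\beta}$ exactly when $\beta\le\min\{\nu,d/2\}/(2\nu+d)$. For $\nu<d/2$, pure and approximate LDP can have polynomially different rates. Under pure LDP, dropping either of the two conditions restores the multiplicative price.

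## 1 Introduction

Bayesian optimization (BO) minimizes a black-box function from few evaluations by exploiting a kernel model. Its non-private theory is well developed. Regret $\tilde O(\sqrt{T\gamma_T})$ is attainable, where $\gamma_T$ is the maximum information gain (Srinivas et al., 2010). This holds even for adversarial losses (Iwazaki, 2026), and it is nearly optimal for Matérn kernels (Scarlett et al., 2017).

In streaming applications each evaluation is made on a different person, who may not trust the server. Zhou & Tan (2021) introduced LDP into BO by adding noise to the reward at a query chosen by the server. They proved an upper bound $\tilde O(\gamma_T\sqrt T/\varepsilon)$. For Matérn kernels they also proved a lower bound that exceeds the non-private rate by the factor $\varepsilon^{-2\nu/(2\nu+d)}$. Zheng et al. (2020) and Li et al. (2023) likewise perturb the feedback at known queries.

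The LDP-BO framework (Anonymous, n.d.) takes a different view. A user evaluates her own loss locally and releases a noisy surrogate gradient, and each individual loss is assumed to have bounded kernel norm. That paper asks whether online, gradient-free BO can be locally private at no statistical cost. Its analysis concerns local descent, and the privacy level enters its bounds as a multiplier of the rate. Its setting nevertheless contains two unused resources: the server need not know where a loss was evaluated, and individual losses are smooth. This leads to our question.

*If each user evaluates a smooth loss at one secret point, what is the price of local privacy in global optimization?*

A small example shows why the price can be low. Let $\theta,\theta'$ be so close that $|F(\theta)-F(\theta')|\le\varepsilon$ for every admissible loss $F$. The user tosses a secret coin. On heads she plays $\theta$ and sends a random sign with mean $F(\theta)$. On tails she plays $\theta'$ and sends a random sign with mean $-F(\theta')$. The sign has mean $\{F(\theta)-F(\theta')\}/2$, so it is already $O(\varepsilon)$-private, although the signal has not been shrunk by $\varepsilon$. Fine structure can therefore be learned at the non-private rate. Only coarse structure needs extra randomization, and there is little of it.

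Table 1: Regret for Matérn-$\nu$ kernels on $[0,1]^d$, up to logarithms and capped at $T$. Here $R_0=T^{(\nu+d)/(2\nu+d)}$ and $\varepsilon\le1$.

| Reference | Query | Privacy | Regret |
|---|---|---|---|
| Scarlett et al. (2017); Iwazaki (2026) | public | none | $\Theta(R_0)$ |
| Zhou & Tan (2021) | public | $\varepsilon$-LDP | $\Omega(R_0\,\varepsilon^{-2\nu/(2\nu+d)})$ |
| Theorem 4.3 | secret | $\varepsilon$-LDP | $\Theta(R_0+\sqrt T/\varepsilon+T(T\varepsilon^2)^{-\nu/d})$ |
| Theorem 4.3 | secret | $(\varepsilon,\delta)$-LDP, $0<\delta\le\frac1{8T}$ | $\Theta(R_0+\sqrt T/\varepsilon+T(T\varepsilon)^{-\nu/(\nu+d)})$ |

Secret randomness is a familiar source of privacy, going back to amplification by subsampling (Kasiviswanathan et al., 2011). The closest work is Luu (2026), who shows that hiding arms helps in finite-armed bandits with a *trusted* learner, and who finds a gap between pure and approximate privacy there. Wang & Tang (2026) obtain approximate privacy from the random directions of a gradient estimator in convex problems. Hall et al. (2013) use the kernel norm as a sensitivity, and Błasiok et al. (2019) use chaining for private query release. Both give the mechanism full access to its input. To our knowledge, no earlier work obtains an additive price for locally private BO.

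Our contributions, all for losses in a known kernel ball, are as follows.

- **An additive price for every kernel.** We give an online protocol with one evaluation and one data-dependent bit per user. Its leading regret term does not involve $\varepsilon$. It needs neither convexity nor a distributional assumption on the users (Theorem 4.1).
- **The optimal additive term for smooth kernels.** Above smoothness $d/2$ the additive term is $\tilde O(\sqrt T/\varepsilon)$, which is optimal up to logarithms (Theorem 4.2).
- **Matching bounds for Matérn kernels.** We prove the last two rows of Table 1 for all $\nu$ and $d$ (Theorem 4.3). We also show that, under pure LDP, both secrecy and the norm bound are necessary for the improvement (Theorem 4.5).

## 2 Problem Formulation

Let $\Theta$ be a compact metric space and $K$ a continuous kernel with $K(\theta,\theta)\le1$. Write $\mathcal H$ for its reproducing kernel Hilbert space, $\mathbb B$ for the unit ball of $\mathcal H$, and $\phi(\theta)=K(\theta,\cdot)$. User $t$ holds a record $z_t$ and has loss $F_t=\mathcal L(\cdot,z_t)$. The records are arbitrary but fixed in advance. Throughout, $T\ge2$ and $0<\varepsilon\le1$.

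**Assumption 2.1.** *For every possible record $z$, $\mathcal L(\cdot,z)\in\mathbb B$.*

This is Assumption 4.2 of the LDP-BO paper, normalized and imposed on the whole record space. It is a property of the loss function, like a Lipschitz bound in private empirical risk minimization. We use it for privacy as well as for utility.

In round $t$ the server uses past messages and its own randomness to choose an *instruction*. This is a distribution $\pi_t$ on $\Theta$ together with a Markov kernel $\kappa_t$. The user draws $\theta_t\sim\pi_t$, incurs and observes $F_t(\theta_t)$, and sends
$$Y_t\sim\kappa_t(\cdot\mid\theta_t,F_t(\theta_t)).$$
The server sees only $Y_t$.

**Definition 2.2.** *A protocol is $(\varepsilon,\delta)$-LDP if, for every instruction it can issue, all $F,F'\in\mathbb B$ and all events $E$,*
$$P_F(Y\in E)\le e^\varepsilon P_{F'}(Y\in E)+\delta .$$
*We write $\varepsilon$-LDP when $\delta=0$. The protocol has public queries if $\theta_t$ is a function of $Y_t$.*

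Under Assumption 2.1 this is ordinary LDP for the whole record. The regret is charged at the points actually played:
$$R_T=\sup_{F_1,\dots,F_T\in\mathbb B}\Big\{E\sum_{t=1}^TF_t(\theta_t)-\min_{\theta}\sum_{t=1}^TF_t(\theta)\Big\}\le 2T .$$
For i.i.d. records with risk $f=E\,\mathcal L(\cdot,z)$, a draw $\hat\theta\sim T^{-1}\sum_t\pi_t$ satisfies $Ef(\hat\theta)-\min f\le R_T/T$. Regret bounds therefore give global excess-risk bounds.

The kernel distance is $\|\phi(\theta)-\phi(\theta')\|_{\mathcal H}$. Let $N(\varepsilon)$ be the least number of sets of kernel diameter at most $\varepsilon$ that partition $\Theta$. Fix a smallest $T^{-1/2}$-net $\mathcal D$ in this distance, the *dictionary*, and put
$$n=|\mathcal D|,\qquad \Lambda=\log_2(2Tn),\qquad\lambda=\Lambda/T .$$
For Hölder continuous kernels on $[0,1]^d$, $\Lambda=O(\log T)$.

For a distribution $\pi$ on $\mathcal D$, let $\Sigma_\pi=E_\pi[\phi\otimes\phi]$. Define
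$$D_T=\sup_\pi\operatorname{tr}\{\Sigma_\pi(\Sigma_\pi+I/T)^{-1}\},\qquad \gamma_T=\max_{\theta_1,\dots,\theta_T}\tfrac12\log\det\big(I+[K(\theta_i,\theta_j)]\big).$$
Lemma A.2 shows that $D_T\le5\gamma_T$.

## 3 Methodology

### 3.1 Online Locally Private Optimization with Secret Queries

A *probe* is a vector $w\in\mathbb R^{\mathcal D}$ with $\|w\|_1\le1$. Write $\langle w,F\rangle=\sum_\theta w(\theta)F(\theta)$ and $\phi(w)=\sum_\theta w(\theta)\phi(\theta)$. Let $\mathbf e_\theta$ be the unit vector at $\theta$.

**Definition 3.1.** *A design $\mathcal W$ is a finitely supported distribution of probes. It is admissible for $\pi$ if*

1. *$E|w(\theta)|\le\pi(\theta)$ for every $\theta\in\mathcal D$;*
2. *$P(|\langle w,F\rangle|>\varepsilon/3)\le\delta/2$ for every $F\in\mathbb B$.*

*Its covariance is $\Sigma(\mathcal W)=E[\phi(w)\otimes\phi(w)]$, and its cost is*
$$E_{\theta\sim\pi}\langle\phi(\theta),(\Sigma(\mathcal W)+\lambda I)^{-1}\phi(\theta)\rangle .$$

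Mixtures of admissible designs are admissible. Condition 1 lets the user carry out the design while playing exactly the distribution $\pi$. Condition 2 gives privacy.

**Algorithm 1** Secret-query Bayesian optimization.

**Input:** $\Gamma\ge1$, and a rule that assigns an admissible design of cost at most $\Gamma$ to every $\pi\ge1/(Tn)$. Set $\eta=\sqrt{\lambda/\Gamma}$. For $t=1,\dots,T$:

1. The server sets $\omega_t\propto\exp(-\eta\sum_{s<t}\ell_s)$ on $\mathcal D$ and $\pi_t=(1-1/T)\omega_t+1/(Tn)$. It sends $\pi_t$ and its design $\mathcal W_t$.
2. The user draws $w_t\sim\mathcal W_t$.
   - With probability $|w_t(\theta)|$ she secretly plays $\theta$ and draws $b_t\in\{\pm1\}$ with mean $\operatorname{sign}(w_t(\theta))F_t(\theta)$.
   - With the remaining probability she secretly plays a point from the distribution proportional to $\pi_t-E|w_t|$ and draws a fair sign $b_t$.
3. The user sends $(w_t,b_t)$.
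4. With $M_t=\Sigma(\mathcal W_t)+\lambda I$, the server computes
$$\hat F_t(\theta)=b_t\langle\phi(\theta),M_t^{-1}\phi(w_t)\rangle,\qquad v_t(\theta)=\langle\phi(\theta),M_t^{-1}\phi(\theta)\rangle,$$
$$\beta_t=\sqrt{\lambda v_t}+\eta v_t,\qquad \ell_t=\operatorname{clip}_{[-1/\eta,1/\eta]}(\hat F_t)-\beta_t .$$

The server's update is exponential weights with a ridge estimator and an optimistic bonus, as in Iwazaki (2026) and earlier linear and kernel bandit work (Camilleri et al., 2021; Zimmert & Lattimore, 2022). The new ingredients are the user's step and the designs.

**Theorem 3.2.** *Under Assumption 2.1, Algorithm 1 is $(\varepsilon,\delta)$-LDP and $R_T\le51\sqrt{T\Lambda\Gamma}$.*

### 3.2 Private Designs

It remains to construct designs of small cost.

**Pair design.** Partition $\mathcal D$ into at most $N(\varepsilon)$ cells of kernel diameter at most $\varepsilon$. Draw $\theta\sim\pi$, and draw $\theta'$ from $\pi$ conditioned on the cell of $\theta$. Take $w=(\mathbf e_\theta-\mathbf e_{\theta'})/3$ or $w=(\varepsilon/3)\mathbf e_\theta$, with probability $1/2$ each.

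For smoother kernels we use higher-order differences at several scales, in the spirit of multilevel Monte Carlo (Heinrich, 2001). Let $\Theta=[0,1]^d$, and let $\mathcal Q_j$ be its partition into dyadic cubes of side $2^{-j}$. For a fixed degree $r$, put
$$e_Q(F)=\inf_{\deg P\le r}\ \sup_Q|F-P| .$$

**Assumption 3.3** (smoothness $\alpha$). *There are $\alpha>0$, $r$ and $A$ such that $e_Q(F)\le A2^{-j\alpha}$ for all $F\in\mathbb B$, $j\ge0$ and $Q\in\mathcal Q_j$.*

By Taylor's theorem this holds whenever $\mathbb B$ is bounded in the Hölder space $C^\alpha$. In particular it holds for every $\alpha$ with the squared exponential kernel. It holds with $\alpha=\nu$ for the Matérn-$\nu$ kernel (Lemma A.3). Write $r_j=2^{-j\alpha}$.

**Multiscale design.** Ordinary finite differences may use points that $\pi$ rarely plays, which would violate Condition 1. Lemma A.4 instead supplies, on each cube, a low-rank matrix that reproduces polynomials and spreads its weight according to $\pi$. Let $P_j$ be the block-diagonal matrix formed from these matrices over $\mathcal Q_j$, and let $P_{-1}=0$. For a depth $J\ge0$, define
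$$a_j(\theta)=P_j(\theta,\cdot)-P_{j-1}(\theta,\cdot)\quad(0\le j\le J),\qquad a_{J+1}(\theta)=\mathbf e_\theta-P_J(\theta,\cdot).$$
These vectors sum to $\mathbf e_\theta$.

Let $c_*=1/(3C_0)$, with $C_0$ from Lemma A.5. The level-$j$ design $\mathcal W_j$ returns, with probability $1/\Lambda$,
$$w=c_*\min\{1,\varepsilon/r_j\}\,a_j(\theta),\qquad\theta\sim\pi,$$
and returns $w=0$ otherwise. Levels with $r_j\le\varepsilon$ are thus not attenuated by $\varepsilon$ at all.

**Signed design.** This design is for Matérn kernels and $0<\delta<1$. Let $\varepsilon'=\varepsilon/\sqrt{2\log(4/\delta)}$, and consider a level $1\le j\le J$ with $u=\varepsilon'/r_j\le1$. Give each $Q\in\mathcal Q_{j-1}$ an interval of length $s_Q=\min\{1,\pi(Q)/u\}$, and lay these intervals end to end. Select the cubes whose intervals meet a uniformly shifted copy of $\mathbb Z$. Each $Q$ is selected with probability $s_Q$, and at most $\lceil1/u\rceil\le2/u$ cubes are selected.

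Draw independent points $\theta_Q\sim\pi(\cdot\mid Q)$ and fair signs $\sigma_Q$. The design $\mathcal W_j^\pm$ returns, with probability $1/\Lambda$,
$$w=c_*u\sum_{Q\text{ selected}}\sigma_Q\,a_j(\theta_Q),$$
and returns $w=0$ otherwise.

## 4 Theoretical Properties

Constants $c,C$ depend only on the kernel, the domain and the parameters in Assumption 3.3. We begin with a bound that needs no smoothness beyond continuity.

**Theorem 4.1** (every kernel). *Under Assumption 2.1, Algorithm 1 with the pair design is $\varepsilon$-LDP and*
$$R_T\le51\sqrt{T\Lambda\,\{45\gamma_T+18N(\varepsilon)/\varepsilon^2\}} .$$

The first term is the non-private bound up to an absolute constant. Since $N(\varepsilon)$ does not depend on $T$, the privacy term is of lower order for every fixed $\varepsilon$ whenever $\gamma_T\to\infty$. Smoothness removes the covering number.

**Theorem 4.2** (smooth kernels). *Let Assumptions 2.1 and 3.3 hold. Put $J_\varepsilon=\max\{j:r_j\ge\varepsilon\}$ and $S_J=\sum_{j=0}^J2^{j(d/2-\alpha)}$. There are $\varepsilon$-LDP instances of Algorithm 1 with, respectively,*
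$$R_T\le C\big\{\Lambda\sqrt{TD_T}+\Lambda^{3/2}S_{J_\varepsilon}\sqrt T/\varepsilon\big\},\tag{1}$$
$$R_T\le C\big\{Tr_J+\Lambda^{3/2}S_J\sqrt T/\varepsilon\big\}\qquad\text{for any given }0\le J\le J_\varepsilon.\tag{2}$$
*In particular, if $\alpha>d/2$, then*
$$R_T\le C\big\{\Lambda\sqrt{T\gamma_T}+\Lambda^{3/2}\sqrt T/\varepsilon\big\}.$$
*Conversely, if $\mathcal H$ contains a non-constant function, every $\varepsilon$-LDP protocol has $R_T\ge c\min\{T,\sqrt T/\varepsilon\}$.*

Above smoothness $d/2$, privacy therefore adds only the cost of estimating a single scalar mean, up to logarithms. Below $d/2$ a further term is unavoidable, as the next theorem shows. Let $R_T^\star(\varepsilon,\delta)$ be the infimum of $R_T$ over all $(\varepsilon,\delta)$-LDP protocols of Section 2.

**Theorem 4.3** (Matérn kernels). *Let $K$ be a Matérn-$\nu$ kernel on $[0,1]^d$, with any $\nu>0$ and $d\ge1$. Put $R_0=T^{(\nu+d)/(2\nu+d)}$ and*
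$$\Psi_0=\min\Big\{T,\ R_0+\frac{\sqrt T}{\varepsilon}+T(T\varepsilon^2)^{-\nu/d}\Big\},\qquad \Psi_+=\min\Big\{T,\ R_0+\frac{\sqrt T}{\varepsilon}+T(T\varepsilon)^{-\nu/(\nu+d)}\Big\}.$$
*Then*
$$c\,\Psi_0\le R_T^\star(\varepsilon,0)\le C(\log T)^{5/2}\,\Psi_0,$$
*and for $0<\delta\le1/(8T)$,*
$$c\,\Psi_+\le R_T^\star(\varepsilon,\delta)\le C(\log T)^{5/2}\sqrt{\log(4/\delta)}\;\Psi_+ .$$
*The lower bounds hold for i.i.d. users with exact evaluations and unrestricted message length. Divided by $T$, the same bounds hold for the minimax excess risk of a final recommendation from i.i.d. users. The lower bound $cR_0$ also holds without privacy.*

Comparing exponents gives the exact range in which privacy is free.

**Corollary 4.4.** *For a Matérn-$\nu$ kernel, let $\varepsilon=T^{-\beta}$ with $\beta\ge0$, and let $\delta\in\{0,T^{-2}\}$. The minimax regret has the non-private exponent $(\nu+d)/(2\nu+d)$ if and only if*
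$$\beta\le\frac{\min\{\nu,d/2\}}{2\nu+d}.$$

Beyond this range, pure and approximate LDP can differ when $\nu<d/2$. For $\nu=1/2$, $d=2$ and $\varepsilon=T^{-1/3}$, the exponents are $5/6$ without privacy, $13/15$ with $\delta=T^{-2}$, and $11/12$ with $\delta=0$. In contrast, Bun et al. (2018) show that approximate LDP gives no advantage in the usual non-interactive model. Their conversion needs the output probabilities of the randomizer at the user's input, which one evaluation does not reveal.

Finally, both features of the model are needed.

**Theorem 4.5** (necessity). *Let $K$ be a Matérn-$\nu$ kernel on $[0,1]^d$. Suppose that an $\varepsilon$-LDP protocol either (a) has public queries, or (b) satisfies the privacy inequality for all smooth $F,F'$ bounded by $1$, whatever their norms. Then*
$$R_T\ge c\min\{T,\ R_0\,\varepsilon^{-2\nu/(2\nu+d)}\}.$$

Case (a) is the bound of Zhou & Tan (2021), transferred to our model. Case (b) shows that secrecy alone does not improve on it.

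## A Supporting Lemmas

For a positive semidefinite operator $M$, define
$$\|y\|_{M^{-1}}^2=\sup_g\{2\langle y,g\rangle-\langle g,Mg\rangle\}\in[0,\infty].$$
This equals $\langle y,M^{-1}y\rangle$ when $M$ is invertible, and it decreases as $M$ increases.

**Lemma A.1.**

1. *$\|\sum_jy_j\|^2_{(\sum_jM_j)^{-1}}\le\sum_j\|y_j\|^2_{M_j^{-1}}$.*
2. *If $y$ is a finitely supported random vector and $M=E[y\otimes y]$, then $E\|y\|^2_{(sM)^{-1}}=\operatorname{rank}(M)/s$ for $s>0$.*
3. *If $\mathcal W$ is admissible for $\pi$, then $\Sigma(\mathcal W)\preceq\Sigma_\pi$.*
4. *If $0\preceq M\preceq\Sigma_\pi$ and $\mu\ge1/T$, then $\operatorname{tr}\{M(M+\mu I)^{-1}\}\le D_T$.*

*Proof.* Part 1 holds because a supremum of a sum is at most the sum of the suprema. For Part 2, $y$ lies in the range of $M$, and the expectation is $\operatorname{tr}(MM^+)/s$. For Part 3, Cauchy–Schwarz gives $\langle w,g\rangle^2\le\sum_\theta|w(\theta)|g(\theta)^2$, and Condition 1 bounds the expectation by $E_\pi g^2$. Part 4 follows from the monotonicity of eigenvalues. □

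The next inequality is known up to its constant (see Iwazaki, 2026).

**Lemma A.2.** *$D_T\le5\gamma_T$.*

*Proof.* Let $A_0=I$ and $A_t=A_{t-1}+\phi(\theta_t)\otimes\phi(\theta_t)$, where $\theta_t$ maximizes $\|\phi(\theta)\|^2_{A_{t-1}^{-1}}$. The maxima $m_t\le1$ are non-increasing, and
$$\sum_{t\le T}\log(1+m_t)=\log\det A_T\le2\gamma_T .$$
Hence $T\max_\theta\|\phi(\theta)\|^2_{A_T^{-1}}\le2\gamma_T/\log2$. For $B=T\Sigma_\pi$,
$$\operatorname{tr}\{B(I+B)^{-1}\}\le\log\det(A_T+B)\le\log\det A_T+\operatorname{tr}(A_T^{-1}B)\le5\gamma_T.\qquad\square$$

**Lemma A.3.** *For a Matérn-$\nu$ kernel on $[0,1]^d$ there are $r$ and $A$ such that, for all $F\in\mathbb B$ and $j\ge0$,*
$$\sum_{Q\in\mathcal Q_j}e_Q(F)^2\le A^22^{-2j\nu}.$$
*Moreover, $D_T\le CT^{d/(2\nu+d)}$.*

*Proof.* The space $\mathcal H$ is the Sobolev space $H^s([0,1]^d)$ with $s=\nu+d/2$, up to equivalent norms (Wendland, 2005, Chapter 10). Take $r=\lceil s\rceil-1$. The Bramble–Hilbert lemma, including its fractional form (Dupont & Scott, 1980), bounds the $H^s$ distance from $F$ to the polynomials of degree at most $r$ by $C|F|_{H^s}$. Sobolev embedding and scaling then give
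$$e_Q(F)\le C2^{-j\nu}|F|_{H^s(Q)} .$$
The squared seminorms over disjoint cubes sum to at most $|F|^2_{H^s([0,1]^d)}$. This proves the first claim.

Next, interpolate on each $Q\in\mathcal Q_j$ at a scaled copy of one fixed unisolvent set of nodes. The error is at most $Ce_Q(F)\le C2^{-j\nu}$ for every $F\in\mathbb B$. By duality, every $\phi(\theta)$ lies within $C2^{-j\nu}$ of the span of the features of the nodes. This span has dimension $m\le C2^{jd}$. The eigenvalues of $\Sigma_\pi$ after the first $m$ therefore sum to at most $C2^{-2j\nu}$, and
$$D_T\le C(2^{jd}+T2^{-2j\nu}).$$
Choose $2^j\asymp T^{1/(2\nu+d)}$. □

The following lemma makes high-order differences compatible with an arbitrary playing distribution. Its peeling step resembles outlier removal (Dunagan & Vempala, 2004).

**Lemma A.4** (balanced reproduction). *Let $\pi\ge1/(Tn)$ be a distribution on $\mathcal D$. Let $X\subseteq\mathcal D$, and let $V$ be a space of functions on $X$ of dimension at most $q$. There is a matrix $P$ on $X\times X$ of rank at most $q\Lambda$ such that $Pv=v$ for all $v\in V$, and*
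$$\sum_{\theta'}|P(\theta,\theta')|\le2q,\qquad\sum_\theta\pi(\theta)|P(\theta,\theta')|\le q\Lambda\,\pi(\theta').$$

*Proof.* Set $X_0=X$. Given a non-empty $X_l$, let $\mu=\pi(\cdot\mid X_l)$ and regard $V|_{X_l}$ as a subspace of $L^1(\mu)$.

Auerbach's lemma states that a finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one. Extending these functionals by Hahn–Banach gives at most $q$ pairs $(v_i,u_i)$ with $\|v_i\|_{L^1(\mu)}=1$, $|u_i|\le1$, and
$$v=\sum_iv_i\int u_iv\,d\mu\quad\text{on }X_l,\qquad v\in V.$$
Let $G_l=\{\theta\in X_l:\sum_i|v_i(\theta)|\le2q\}$. By Markov's inequality, $\mu(G_l)\ge1/2$. For $\theta\in G_l$, define
$$P(\theta,\theta')=\sum_iv_i(\theta)u_i(\theta')\mu(\theta')\quad(\theta'\in X_l),$$
and $P(\theta,\theta')=0$ for other $\theta'$. These rows reproduce $V$, have $\ell_1$ norm at most $2q$, and span at most $q$ dimensions. They also satisfy
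$$\sum_{\theta\in G_l}\pi(\theta)|P(\theta,\theta')|\le\pi(X_l)\,q\,\mu(\theta')\le q\,\pi(\theta').$$

Continue with $X_{l+1}=X_l\setminus G_l$. Since $\pi(X_l)\le2^{-l}$ and every point has mass at least $1/(Tn)$, at most $\Lambda$ of the sets $X_l$ are non-empty. Summing over $l$ proves the lemma. □

We apply Lemma A.4 with $X=\mathcal D\cap Q$ and with $V$ the polynomials of degree at most $r$, so that $q=\binom{r+d}{d}$.

**Lemma A.5.** *Under Assumption 3.3 there is $C_0\ge1$, independent of $\pi,J,T$ and $\varepsilon$, such that the following hold for $0\le j\le J+1$ and $F\in\mathbb B$.*

1. *$\|a_j(\theta)\|_1\le C_0$, and $\sum_\theta\pi(\theta)|a_j(\theta)|\le C_0\Lambda\pi$ coordinatewise.*
2. *$|\langle a_j(\theta),F\rangle|\le C_0r_j$. For Matérn kernels and $j\ge1$, moreover,*
$$\sum_{Q\in\mathcal Q_{j-1}}\max_{\theta\in\mathcal D\cap Q}\langle a_j(\theta),F\rangle^2\le C_0^2r_j^2 .$$
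3. *For $j\le J$, the vectors $a_j(\theta)$ span at most $C_0\Lambda2^{jd}$ dimensions. If $1\le j\le J$, those with $\theta$ in one cube of $\mathcal Q_{j-1}$ span at most $C_0\Lambda$ dimensions.*

*Proof.* Parts 1 and 3 follow from Lemma A.4, since each cube has $2^d$ children. For $j=0$, Part 2 follows from $|F|\le1$. For $j\ge1$ and $\theta\in Q\in\mathcal Q_{j-1}$, the vector $a_j(\theta)$ is supported in $Q$ and annihilates polynomials of degree at most $r$. Hence $|\langle a_j(\theta),F\rangle|\le4q\,e_Q(F)$. Apply Assumption 3.3 and Lemma A.3. □

## B Discussions

**Noisy feedback.** The user's step depends on her observation only through its mean. All upper bounds therefore remain valid if she sees a noisy value in $[-1,1]$ with mean $F_t(\theta_t)$. The protected object is then $F_t$. The usual model $f(\theta_t)+\text{noise}_t$, with bounded noise that does not depend on the query, is covered more directly when $\mathcal H$ contains the constants. After rescaling, take $F_t=f+\text{noise}_t$, so that the noise is protected too.

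**Communication.** For the pure designs, the server may draw $w_t$ itself. The user's entire message is then one bit.

**Limitations.** The played point must stay on the user's device. Unlike a guarantee based on clipping, ours does not protect a user whose loss violates Assumption 2.1. Theorem 4.5 shows that neither restriction can be removed under pure LDP. Constants depend on $d$ and on the kernel, and we have not optimized the logarithms. The server keeps weights on the whole dictionary, so we make no constant-memory claim. The results are theoretical, and we report no experiments.

## C Technical Proofs

### C.1 Proof of Theorem 3.2

*Privacy.* Given the past, the played point has law $E|w_t|+(\pi_t-E|w_t|)=\pi_t$. The law of $w_t$ does not depend on $F_t$, and
$$P(b_t=b\mid w_t)=\{1+b\langle w_t,F_t\rangle\}/2 .$$
Fix $F,F'\in\mathbb B$. Outside a set of probes of probability at most $\delta$, both $|\langle w_t,F\rangle|$ and $|\langle w_t,F'\rangle|$ are at most $\varepsilon/3$. For those probes the likelihood ratio is at most $(1+\varepsilon/3)/(1-\varepsilon/3)\le e^\varepsilon$. This proves $(\varepsilon,\delta)$-LDP.

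*Regret.* We may assume $\lambda\le1$, since otherwise the bound exceeds $2T$. Then $\eta^2\le\lambda\le1$. Write $E_t$ for expectation given the past. We have
$$E_t\hat F_t(\theta)=F_t(\theta)-\lambda\langle\phi(\theta),M_t^{-1}F_t\rangle,\qquad E_t\hat F_t(\theta)^2\le v_t(\theta)\le1/\lambda .$$
By Cauchy–Schwarz the bias is at most $\sqrt{\lambda v_t}$. Clipping changes a number $y$ by at most $\eta y^2$. Therefore
$$F_t-2\beta_t\le E_t\ell_t\le F_t .$$
Also $\eta\beta_t\le\eta+\eta^2/\lambda\le2$. It follows that $\eta\ell_t\ge-3$ and
$$\eta E_t\ell_t^2\le2\eta v_t+2\eta\beta_t^2\le6\beta_t .$$

Since $e^{-y}\le1-y+2y^2$ for $y\ge-3$, the standard potential argument for exponential weights gives, for each $\theta\in\mathcal D$,
$$\sum_t\{\langle\omega_t,\ell_t\rangle-\ell_t(\theta)\}\le\frac{\log n}{\eta}+2\eta\sum_t\langle\omega_t,\ell_t^2\rangle .$$
Taking expectations,
$$E\sum_t\{\langle\omega_t,F_t\rangle-F_t(\theta)\}\le\frac\Lambda\eta+14\,E\sum_t\langle\omega_t,\beta_t\rangle .$$
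Because $\omega_t\le2\pi_t$, we have $\langle\omega_t,v_t\rangle\le2\Gamma$. Hence $\langle\omega_t,\beta_t\rangle\le(2+\sqrt2)\sqrt{\Lambda\Gamma/T}$, and the right side is at most $49\sqrt{T\Lambda\Gamma}$. Playing $\pi_t$ instead of $\omega_t$ adds at most $2$. Restricting the comparator to $\mathcal D$ adds at most $\sqrt T$. Each is at most $\sqrt{T\Lambda\Gamma}$. □

### C.2 Proof of Theorem 4.1

Both $\theta$ and $\theta'$ have law $\pi$, so Condition 1 holds. Every probe has $\|\phi(w)\|_{\mathcal H}\le\varepsilon/3$, so Condition 2 holds with $\delta=0$.

Let $m(\theta)$ be the conditional mean of $\phi$ under $\pi$ over the cell of $\theta$. Put $A=E_\pi[(\phi-m)\otimes(\phi-m)]$ and $B=E_\pi[m\otimes m]$. Then $\Sigma_\pi=A+B$ and $\operatorname{rank}B\le N(\varepsilon)$, and
$$\Sigma(\mathcal W)=\frac A9+\frac{\varepsilon^2}{18}\Sigma_\pi\succeq\frac A9+\frac{\varepsilon^2}{18}B .$$
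Split $\phi=(\phi-m)+m$ and apply Lemma A.1. The cost is at most
$$\operatorname{tr}\{A(A/9+\lambda I)^{-1}\}+18N(\varepsilon)/\varepsilon^2\le9D_T+18N(\varepsilon)/\varepsilon^2 .$$
Lemma A.2 and Theorem 3.2 finish the proof. □

### C.3 Proof of Theorem 4.2

By Parts 1 and 2 of Lemma A.5, each $\mathcal W_j$ is admissible with $\delta=0$. For $j\le J\le J_\varepsilon$,
$$\Sigma(\mathcal W_j)=\frac{c_*^2\varepsilon^2}{\Lambda r_j^2}\,E_\pi[\phi(a_j)\otimes\phi(a_j)] .$$
Lemmas A.1(2) and A.5(3) then give
$$E_\pi\|\phi(a_j(\theta))\|^2_{\Sigma(\mathcal W_j)^{-1}}\le B_j:=C\Lambda^22^{jd}r_j^2/\varepsilon^2 .\tag{3}$$

Let $\mathcal W$ use $\mathcal W_{J+1}$ with probability $1/2$. For $j\le J$, let it use $\mathcal W_j$ with probability $\sqrt{B_j}/(2\sum_{i\le J}\sqrt{B_i})$. Since $\phi(\theta)=\sum_j\phi(a_j(\theta))$, Lemma A.1(1) bounds the cost of $\mathcal W$ by
$$2\Big(\sum_{j\le J}\sqrt{B_j}\Big)^2+\rho,\qquad\rho=E_\pi\|\phi(a_{J+1}(\theta))\|^2_{(\Sigma'/2+\lambda I)^{-1}},\tag{4}$$
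where $\Sigma'=\Sigma(\mathcal W_{J+1})$. The first term is at most $C\Lambda^2S_J^2/\varepsilon^2$.

By Lemma A.5(2), we always have
$$\rho\le C_0^2r_J^2/\lambda=C_0^2Tr_J^2/\Lambda .$$
With Theorem 3.2 this gives (2).

If $J=J_\varepsilon$, then $r_{J+1}<\varepsilon$, so $\Sigma'=(c_*^2/\Lambda)E_\pi[\phi(a_{J+1})\otimes\phi(a_{J+1})]$. Parts 3 and 4 of Lemma A.1 give
$$\rho=\frac{\Lambda}{c_*^2}\operatorname{tr}\{\Sigma'(\Sigma'/2+\lambda I)^{-1}\}\le\frac{2\Lambda}{c_*^2}D_T ,$$
which proves (1). For $\alpha>d/2$, the sums $S_J$ are bounded.

For the converse, take $g\in\mathbb B$ with $o=\max g-\min g>0$. Under $P_\pm$, let the users be i.i.d., equal to $\pm g$ with probability $(1+\sigma)/2$ and to $\mp g$ otherwise. The mean losses are $\pm\sigma g$, and their two regrets at any point sum to $\sigma o$. The two expected regrets thus sum to at least $\sigma oT(1-\mathrm{TV})$, where $\mathrm{TV}$ is the total variation distance between the transcripts.

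An $\varepsilon$-LDP channel maps input laws at total variation $\sigma$ to output laws with KL divergence at most $4(e^\varepsilon-1)^2\sigma^2$ (Duchi et al., 2018, Theorem 1). By the chain rule and Pinsker's inequality, the choice $\sigma=\min\{1,(32T\varepsilon^2)^{-1/2}\}$ gives $\mathrm{TV}\le1/2$. □

### C.4 Proof of Theorem 4.3: Upper Bounds

Here $\alpha=\nu$, $\Lambda\le C\log T$, and $\sqrt{TD_T}\le CR_0$ by Lemma A.3. We may assume $\varepsilon>T^{-1/2}$, since otherwise $\Psi_0=\Psi_+=T$. Put $\varepsilon_0=T^{-\nu/(2\nu+d)}$.

*Case $\nu\ge d/2$.* We have $S_{J_\varepsilon}\le J_\varepsilon+1\le C\log T$. Bound (1) proves both upper bounds.

*Case $\nu<d/2$ and $\varepsilon\ge\varepsilon_0$.* We have
$$S_{J_\varepsilon}/\varepsilon\le C\varepsilon^{-d/(2\nu)}\le CR_0/\sqrt T .$$
Bound (1) again proves both upper bounds.

*Case $\nu<d/2$, $\varepsilon<\varepsilon_0$, pure privacy.* Let $\Delta=(T\varepsilon^2)^{-\nu/d}$, so that $\varepsilon<\varepsilon_0<\Delta<1$. Take the largest $J$ with $r_J\ge\Delta$. Then $J\le J_\varepsilon$, $r_J\le2^\nu\Delta$, and
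$$S_J\sqrt T/\varepsilon\le C\Delta^{1-d/(2\nu)}\sqrt T/\varepsilon=CT\Delta .$$
Bound (2) gives $R_T\le C\Lambda^{3/2}T\Delta$.

*Case $\nu<d/2$, $\varepsilon<\varepsilon_0$, approximate privacy.* Let $\Delta=(T\varepsilon')^{-\nu/(\nu+d)}$. Since $\varepsilon'<\varepsilon_0$, we have $\Delta>\varepsilon_0>\varepsilon'$. If $\Delta\ge1$, the bound $R_T\le2T\le2T\Delta$ suffices. Otherwise take the largest $J$ with $r_J\ge\Delta$, and replace $\mathcal W_j$ by $\mathcal W_j^\pm$ for $1\le j\le J$.

We check that $\mathcal W_j^\pm$ is admissible. Its probes satisfy $\|w\|_1\le c_*u(2/u)C_0\le1$. Since $us_Q\le\pi(Q)$,
$$E|w|\le\frac{c_*}{\Lambda}\sum_\theta\pi(\theta)|a_j(\theta)|\le\pi .$$
Given the selected cubes and points, $\langle w,F\rangle$ is a Rademacher sum. By Lemma A.5(2), its squared coefficients sum to at most $c_*^2u^2C_0^2r_j^2=\varepsilon'^2/9$. Hoeffding's inequality gives
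$$P(|\langle w,F\rangle|>\varepsilon/3)\le2e^{-\varepsilon^2/(2\varepsilon'^2)}=\delta/2 .$$

The random signs cancel all cross terms in the covariance, so
$$\Sigma(\mathcal W_j^\pm)=\frac{c_*^2u^2}{\Lambda}\sum_Qs_Q\,E_\pi[\phi(a_j)\otimes\phi(a_j)\mid Q],$$
where the sum is over cubes that meet $\mathcal D$. For $\theta\in Q$, keep only the term of $Q$. Lemmas A.1(2) and A.5(3), together with $\pi(Q)/s_Q\le\pi(Q)+u$, show that (3) can be replaced by
$$E_\pi\|\phi(a_j(\theta))\|^2_{\Sigma(\mathcal W_j^\pm)^{-1}}\le\frac{C\Lambda^2}{u^2}\sum_Q\frac{\pi(Q)}{s_Q}\le C\Lambda^2\Big(\frac{r_j^2}{\varepsilon'^2}+\frac{2^{jd}r_j}{\varepsilon'}\Big).$$
Use these values as $B_j$ in (4), keeping $B_0$ from (3) and the bound $\rho\le C_0^2Tr_J^2/\Lambda$. Both resulting sums are geometric, so Theorem 3.2 gives
$$R_T\le C\Big\{T\Delta+\Lambda^{3/2}\sqrt T\Big(\frac1{\varepsilon'}+\frac{\Delta^{-(d-\nu)/(2\nu)}}{\sqrt{\varepsilon'}}\Big)\Big\}\le C\Lambda^{3/2}\Big(T\Delta+\frac{\sqrt T}{\varepsilon'}\Big).$$
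The last step uses $\Delta^{-(d+\nu)/(2\nu)}=\sqrt{T\varepsilon'}$. Replacing $\varepsilon'$ by $\varepsilon$ costs at most the factor $\sqrt{2\log(4/\delta)}$. □

### C.5 Proof of Theorem 4.3: Lower Bounds, and Proof of Theorem 4.5

We use disjoint bumps, as in Scarlett et al. (2017). The difficulty is that a user sees an exact value and may process it nonlinearly. We therefore build random smooth losses whose value at any point has a law that is *affine* in the hidden signal.

**Step 1: the users.** For $|x|\le1$ and $|a|\le1/2$, let
$$G(x,a)=\frac{2x+a}{1+\sqrt{1+2ax+a^2}} .$$
The radicand is at least $1/4$, so $G$ is smooth, and $G(x,0)=x$. The value $y=G(x,a)$ is the solution in $[-1,1]$ of $y+a(y^2-1)/2=x$. Hence, for $U$ uniform on $[-1,1]$, $G(U,a)$ has density $(1+ay)/2$ on $[-1,1]$ and mean $a/3$.

For a function $g$ with $|g|\le1/2$, define the random loss
$$F^g=c_0\,G(U,g(\cdot)).$$
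Its mean is $c_0g/3$.

Let $m\ge2$ be an integer and $h=1/m$. Divide $\Theta$ into $k=m^d$ cubes $Q_i$ of side $h$. Fix a smooth $\psi\ge0$ with compact support in $(0,1)^d$ and maximum $1$, and let $\psi_i$ be its scaled copy on $Q_i$. Put
$$g_i=-\frac{h^\nu}{2}\psi_i,\qquad g_\tau=\sum_i\tau_ig_i .$$

We claim that, for a small constant $c_0\in(0,1]$, $F^{g_\tau}\in\mathbb B$ whenever $\|\tau\|_2\le1$. The function $G(U,g_\tau)-U$ is a sum of disjointly supported smooth bumps. By the chain rule, the derivatives of order $l\le\lceil s\rceil$ of the $i$th bump are at most $C|\tau_i|h^{\nu-l}$, where $s=\nu+d/2$. The squared $H^l(\mathbb R^d)$ norm of the sum is thus at most $Ch^{2\nu+d-2l}$ for $l\in\{0,\lceil s\rceil\}$. Interpolating between these two orders bounds its $H^s$ norm by $C$. Constants belong to $\mathcal H$, so the claim follows. We also take $c_0$ so small that the constant function $c_0$ lies in $\mathbb B$.

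**Step 2: one round.** Fix an instruction, and let $\mu_g$ be the law of the message from a user $F^g$. Write $V=F^g(\theta)/c_0$. The law of $(\theta,V)$ has density $1+g(\theta)V$ relative to its law at $g=0$. Therefore
$$\frac{d\mu_g}{d\mu_0}=1+\xi_g,\qquad\xi_g(Y)=E_0[g(\theta)V\mid Y].$$
The map $g\mapsto\xi_g$ is linear. Put $\zeta_i=\xi_{g_i}$. Then $E_0\zeta_i=0$ and $\sum_i|\zeta_i|\le h^\nu/2\le1/2$ almost surely.

The privacy inequality is preserved by mixing over $U$, so it holds between $\mu_{g_\tau}$ and $\mu_0$ in both directions. Since $e^\varepsilon\le1+2\varepsilon$ and $e^{-\varepsilon}\ge1-2\varepsilon$, it gives
$$E_0(\zeta_i-2\varepsilon)_+\le\delta,\qquad E_0(-\zeta_i-2\varepsilon)_+\le\delta .$$

We pass to a nearby pure channel, a device also used by Duchi & Rogers (2019). Truncate $\zeta_i$ to $[-2\varepsilon,2\varepsilon]$. Then scale down its positive or its negative part, whichever has the larger mean, to restore mean zero. Each part loses mass at most $\delta$. The result $\zeta_i'$ satisfies
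$$E_0\zeta_i'=0,\qquad|\zeta_i'|\le\min\{|\zeta_i|,2\varepsilon\},\qquad E_0|\zeta_i-\zeta_i'|\le2\delta .$$
Consequently $\mathcal I:=\sum_iE_0\zeta_i'^2$ obeys
$$\mathcal I\le\min\{h^{2\nu}/4,\ 4k\varepsilon^2,\ \varepsilon h^\nu\}.\tag{5}$$
Without privacy we take $\zeta_i'=\zeta_i$, and the first bound in (5) still holds.

If $\delta=0$, then $\zeta_i'=\zeta_i$. Moreover, $|\sum_i\tau_i\zeta_i|\le2\varepsilon$ almost surely, simultaneously for a countable dense set of unit vectors $\tau$. Hence
$$\mathcal I\le4\varepsilon^2 .\tag{6}$$

Now consider the two cases of Theorem 4.5, where $\delta=0$.

- In case (a), $\xi_g=g(\theta)E_0[V\mid Y]$. For $g\equiv1/2$ the loss $F^g$ is a constant in $\mathbb B$, so $|E_0[V\mid Y]|\le4\varepsilon$.
- In case (b), privacy applies to $g=h^{-\nu}g_\tau$ for every $\tau\in\{\pm1\}^k$, so $|\sum_i\tau_i\zeta_i|\le2\varepsilon h^\nu$.

In both cases $\sum_i|\zeta_i|\le2\varepsilon h^\nu$, and therefore
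$$\mathcal I\le4\varepsilon^2h^{2\nu}.\tag{7}$$

**Step 3: the transcript.** Condition on the server's randomness. Let $\bar{\mathcal I}$ bound $\mathcal I$ for all instructions, and fix $\sigma\in(0,1]$. Let $P_0$ and $P_i$ be the transcript laws for i.i.d. users $F^0$ and $F^{\sigma g_i}$. Let $P_i'$ be obtained from $P_i$ by replacing the density $1+\sigma\zeta_i$ by $1+\sigma\zeta_i'$ in every round. Coupling the rounds gives $\mathrm{TV}(P_i,P_i')\le T\delta\le1/8$.

Since $-\log(1+x)\le-x+x^2$ for $|x|\le1/2$, the chain rule gives
$$\sum_i\mathrm{KL}(P_0\,\|\,P_i')\le T\sigma^2\bar{\mathcal I}.$$
Suppose that
$$T\sigma^2\bar{\mathcal I}\le k/32 .\tag{8}$$
Then Pinsker's and Jensen's inequalities yield $k^{-1}\sum_i\mathrm{TV}(P_0,P_i)\le1/4$.

Although $\theta_t$ is secret, the quantity $N_i=\sum_t\pi_t(Q_i)\in[0,T]$ is a function of the transcript, and $\sum_iN_i=T$. Thus
$$\frac1k\sum_iE_iN_i\le\frac Tk+\frac T4\le\frac{3T}4 .$$
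Under $P_i$, every point outside $Q_i$ has excess mean loss $c_0\sigma h^\nu/6$. Averaging over $i$ and over the server's randomness, we obtain
$$R_T\ge c_0\sigma h^\nu T/24 .$$
The same argument with $T\mathbf 1\{\hat\theta\in Q_i\}$ in place of $N_i$ gives excess risk at least $c_0\sigma h^\nu/24$ for any recommendation $\hat\theta$.

**Step 4: the parameters.** Each row below satisfies (8). In every row except the second, $\sigma=1$ and $m$ is the smallest integer $m\ge2$ meeting the stated condition.

| Bound on $\mathcal I$ | Choice | Lower bound on $R_T/c$ |
|---|---|---|
| $h^{2\nu}/4$, from (5) | $m^{2\nu+d}\ge8T$ | $R_0$ |
| $4k\varepsilon^2$, from (5) | $m=2$, $\sigma=\min\{1,(128T\varepsilon^2)^{-1/2}\}$ | $\min\{T,\sqrt T/\varepsilon\}$ |
| $\varepsilon h^\nu$, from (5) | $m^{\nu+d}\ge32T\varepsilon$ | $T\min\{1,(T\varepsilon)^{-\nu/(\nu+d)}\}$ |
| $4\varepsilon^2$, from (6) | $m^d\ge128T\varepsilon^2$ | $T\min\{1,(T\varepsilon^2)^{-\nu/d}\}$ |
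| $4\varepsilon^2h^{2\nu}$, from (7) | $m^{2\nu+d}\ge128T\varepsilon^2$ | $T\min\{1,(T\varepsilon^2)^{-\nu/(2\nu+d)}\}$ |

Rows 1–3 give $c\Psi_+$. Rows 1, 2 and 4 give $c\Psi_0$. Row 1 does not use privacy, and row 5 is Theorem 4.5. □

### C.6 Proof of Corollary 4.4

We have $\sqrt T/\varepsilon\le R_0$ exactly when $\beta\le d/\{2(2\nu+d)\}$. The third term of $\Psi_0$ is at most $R_0$ exactly when $\beta\le\nu/(2\nu+d)$, and the same is true for $\Psi_+$. Theorem 4.3 applies to $\delta=T^{-2}$ once $T\ge8$, and the claim follows. □
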